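\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,mathtools,booktabs,hyperref}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Fscr}{\mathcal F}
\newcommand{\Gscr}{\mathcal G}
\newcommand{\Hscr}{\mathcal H}
\newcommand{\Wscr}{\mathcal W}
\newcommand{\Yscr}{\mathcal Y}
\newcommand{\Zscr}{\mathcal Z}
\newcommand{\I}[1]{\mathbb I_{\{#1\}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\sgn}{sgn}

\title{Dimension-Free Convex Prescriptive Analytics\\ under Wasserstein Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

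\begin{abstract}
A decision-maker holds $n$ samples of a covariate $X$ and an outcome $Y$, and wants a decision $z$ with small cost $\E[c(z,Y)|X=x]$. We show that if the dependence of $Y$ on $X$ is measured in Wasserstein distance, this is statistically as easy as estimating one regression function at $x$, up to logarithms. The cost must be bounded, Lipschitz in both arguments, and convex in $z$ on a bounded convex Euclidean set. No bound depends on the dimension of $z$ or of $Y$. The main theorem turns any signed weighting of the data into a decision whose regret is at most twice its Wasserstein bias plus a logarithmic multiple of its standard error. For smoothness of any order $s>0$ and a covariate density bounded above and below on $[0,1]^{d_x}$, this gives the minimax rate $n^{-s/(2s+d_x)}$ up to logarithms, with an out-of-sample certificate. For a known covariate law, it gives the minimax rate up to logarithms for general convex symmetric regularity classes. The procedure takes exponential time. When $s>2$ and $d_x>2s$, we prove that any method that sees outcomes only through cost values and subgradients needs $\exp(n^{\Omega(1)})$ evaluations to match it.
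\end{abstract}

\section{Introduction}
Covariates are used both to predict what a given decision will cost and to choose the decision. The statistical limits of the first task are classical. This paper asks whether the second task needs more data when decisions and outcomes have many components.

\paragraph{Prescriptive Analytics}
The problem is
\begin{equation}\label{eq:problem}
J^*=\min_{z\in\Zscr}F(z),\qquad F(z)=\E[c(z,Y)\,|\,X=x].
\end{equation}
The cost $c$ and the set $\Zscr\subset\R^{d_z}$ are known. The law of $(X,Y)$ is accessible through $n$ independent samples. The \emph{regret} of a decision $\hat z$ is $F(\hat z)-J^*$.

Two special cases are well understood. Without covariates, stochastic gradient descent solves convex Lipschitz problems with regret $n^{-1/2}$ in every dimension \cite{ny}. With covariates but a fixed decision, $F(z)$ can be estimated at the rate $n^{-s/(2s+d_x)}$ under smoothness of order $s$ \cite{stone}. We combine the two guarantees. The table lists the rates for a conditional law that is $s$-smooth in Wasserstein distance, with logarithms omitted.
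\begin{center}
\begin{tabular}{l|cc}
\toprule
Task & Upper bound & Lower bound\\
\midrule
Predict the cost of one decision \cite{stone} & $n^{-s/(2s+d_x)}$ & $n^{-s/(2s+d_x)}$\\
Choose a decision & $n^{-s/(2s+d_x)}$ & $n^{-s/(2s+d_x)}$\\
Choose it with $\mathrm{poly}(n)$ oracle calls, $s>2$ & $n^{-s/(2s+3d_x)}$ & $n^{-(s+2)/(2d_x+8)}$\\
\bottomrule
\end{tabular}
\end{center}

\paragraph{Distributionally Robust Optimization (DRO)}
Wasserstein DRO minimizes the worst expected cost over a ball around a nominal distribution \cite{mek}. Our starting point is the work of Wang, Chen and Wang \cite{wcw}. They center the ball at the Nadaraya--Watson estimate of the conditional law, and bound the regret by the Wasserstein error of that estimate.\footnote{Theorem 1 of \cite{wcw} is stated with exponent $nt^2$. Its proof gives $nh^{d_x}t^2$ and a bias term, where $h$ is the bandwidth. A radius of order $n^{-1/2}$ would contradict \cite{stone}. We do not use that theorem.} Other constructions use regression residuals \cite{kbl} or trimmings of the sample \cite{epm}.

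The Wasserstein error has a sampling part and a bias part. The sampling part deteriorates with the dimension of $Y$ \cite{fg}. This can be avoided by controlling only the relevant costs \cite{gao,fang}. Our concern is the bias part, which calls for weights that no longer form a probability distribution.

\paragraph{Kernel Estimates}
Weighted sample average approximation minimizes $\sum_iw_ic(z,y_i)$ \cite{hannah,bk}. For Nadaraya--Watson weights, Srivastava et al.\ \cite{sriv} obtain the rate $n^{-2/(4+d_x)}$, with a factor that grows with $d_z$. Dimension-free bounds for nonnegative weights appear in personalized learning \cite{even}. Removing bias of order above two requires negative weights. These destroy convexity, and Bertsimas and Kallus \cite{bk} truncate them to retain tractability. Hong, Huang and Li \cite{hong} recently formalized this dilemma. Under a condition on the weights, they show that nonnegative covariate-based weighting cannot beat $n^{-4/(4+d_x)}$ at any smoothness, even for strongly convex objectives.

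There are two direct ways to use signed weights. The first minimizes the signed objective globally and appeals to uniform convergence. For convex Lipschitz costs, uniform convergence requires a sample size that grows with $d_z$ \cite{ssss,feldman}. The second runs gradient descent with signed gradients, as in learning with noisy labels \cite{natarajan}. This requires the \emph{gradients} to have small bias, which Wasserstein closeness does not provide. For $c(z,y)=|z-y|$, the point masses at $t$ and $-t$ are $2t$ apart, yet their slopes at $z=0$ are $-1$ and $1$.

\paragraph{Our Contributions}
We show that small Wasserstein bias is nevertheless enough. All results concern bounded costs that are convex in $z$ and Lipschitz in $z$ and $y$ (Assumption~\ref{asp:cost}).

$\bullet$ \textbf{Decisions from signed weights.} From $N$ weighted outcomes with Wasserstein bias $\delta$ and weights of second moment at most $V$, we construct a decision with expected regret at most $2\delta+6\sqrt{V\log^3(2N+1)/N}$ (Theorem~\ref{thm:main}). The weights may have either sign, and the outcomes may lie in any separable metric space. We know of no earlier dimension-free bound for signed weights that is linear in $\delta$.

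$\bullet$ \textbf{Prescription at the rate of prediction.} Take any convex symmetric class of functions that are bounded by one and include the constant one. If the covariate law is known, the minimax regret equals the minimax error of pointwise regression up to a factor $\log^{3/2}n$ (Theorem~\ref{thm:general}). For H\"older classes the covariate density may be unknown, provided it is bounded above and below, and we also certify the cost (Theorem~\ref{thm:holder}).

$\bullet$ \textbf{A computational price.} The procedure evaluates the cost exponentially often. For $s>2$ and $d_x>2s$, every black-box method with polynomially many evaluations has a polynomially slower rate (Theorem~\ref{thm:oracle}). We also give such a method whose exponent tends to $1/2$ as $s$ grows (Proposition~\ref{prop:poly}).

The proof of Theorem~\ref{thm:main} uses four known tools: online gradient descent \cite{zinkevich}, the perceptron mistake bound \cite{novikoff}, experts indexed by update times \cite{bps,rst}, and chained exponential weights \cite{cbl,gg}. The new ingredients are a learnable family of Lipschitz functions that lie \emph{between} the cost and its linearization (Lemma~\ref{lem:sandwich}), and a trimming rule that makes this weak approximation sufficient (Lemma~\ref{lem:path}).

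\paragraph{Technical notations}
We write $[N]=\{1,\dots,N\}$, $a^+=\max\{a,0\}$ and $\clip(t,a)=\max\{-a,\min\{t,a\}\}$. The norm $\|\cdot\|$ is Euclidean, and $\Pi$ is the projection onto $\Zscr$. For a signed measure $\nu$, we put $\nu(g)=\int g\,d\nu$. The law of $Y$ given $X=x'$ is $\mu_{x'}$, and $\mu=\mu_x$ is the target law. We fix a minimizer $z^*$ of \eqref{eq:problem}. Constants $C,C'>0$ never depend on $n$, $x$, $d_z$ or the outcome space.

\section{Model Formulation}\label{sec:model}
Outcomes lie in a separable metric space $(\Yscr,\dist)$. We use the dual form of the Wasserstein distance, since it extends to signed measures.

\begin{definition}\normalfont
(Wasserstein distance). Let $\Gscr$ be the set of $1$-Lipschitz functions $g:\Yscr\to[-1,1]$. For finite signed measures, $\Wscr(\nu,\nu')=\sup_{g\in\Gscr}|\nu(g)-\nu'(g)|$.
\end{definition}
On probability measures, $\Wscr$ is the type-1 Wasserstein distance for the metric $\min\{\dist,2\}$. It is therefore no larger than the usual distance of any type $p\ge1$. The set $\Gscr$ is closed under maxima, minima and convex combinations.

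\begin{definition}\normalfont
(Wasserstein regularity). Let $\Fscr$ be a class of functions of the covariate. The family $(\mu_{x'})$ is \emph{$\Fscr$-regular} if $x'\mapsto\mu_{x'}(g)$ belongs to $\Fscr$ for every $g\in\Gscr$.
\end{definition}
The main example is the H\"older class $\Hscr^s$, for $s>0$ and a fixed $B>0$. With $r=\lceil s\rceil-1$, it consists of the $r$ times differentiable functions $f:[0,1]^{d_x}\to[-1,1]$ whose partial derivatives of order $r$ are $(s-r)$-H\"older with constant $B$. The additive model of \cite{wcw}, with a Lipschitz regression function, is $\Hscr^1$-regular for a suitable $B$. A conditional density that is $s$-H\"older as a map into $L^1$ is likewise $\Hscr^s$-regular. In general, neither densities nor additive noise are required.

The input of our procedure is a sequence of weighted outcomes $(\lambda_t,Y_t)\in\R\times\Yscr$, $t\in[N]$, and a number $V>0$. For instance, $\lambda_t$ may be a higher-order kernel evaluated at the covariate of $Y_t$. Let $N\ge2$, fix $z_1\in\Zscr$, and set
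\[
L=\log(2N+1),\qquad m=\lceil\log_4N\rceil,\qquad a_j=2^{-j}.
\]
Before round $t$ we hold a decision $z_t$ and a threshold function $G_t:\Yscr\to[0,1]$. We take a subgradient step only if the weight is positive and the cost exceeds the threshold:
\begin{equation}\label{eq:actor}
\xi_t=\nabla c(z_t,Y_t),\qquad q_t=\lambda_t^+\,\I{c(z_t,Y_t)>G_t(Y_t)},\qquad z_{t+1}=\Pi\Big(z_t-\frac{q_t\xi_t}{\sqrt{NV}}\Big).
\end{equation}
The output is $\hat z=N^{-1}\sum_{t\le N}z_t$. The unused weight $\kappa_t=\lambda_t-q_t$ trains the threshold, which is built in three steps.

\emph{Trial decisions.} For $j\in[m]$, let $E_j$ be the set of schedules $e\in\{0,1,2\}^N$ with at most $4^j$ nonzero entries. Each $e\in E_j$ defines a path that starts at $v^e_{1,j}=z_1$ and follows
\begin{equation}\label{eq:trial}
v^e_{t+1,j}=\begin{cases}
v^e_{t,j},&e(t)=0,\\
\Pi\big(v^e_{t,j}+a_j\xi_t\big),&e(t)=1,\\
\Pi\big(v^e_{t,j}-a_j\nabla c(v^e_{t,j},Y_t)\big),&e(t)=2.
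\end{cases}
\end{equation}

\emph{Trial thresholds.} Consider the tree whose nodes at depth $j$ are the tuples in $E_1\times\dots\times E_j$. At the root put $g_t^\emptyset=0$. For a node $\sigma$ at depth $j-1$ and $e\in E_j$, put
\begin{equation}\label{eq:clip}
g_t^{\sigma e}(y)=g_t^\sigma(y)+\clip\big(c(v^e_{t,j},y)-g_t^\sigma(y),\,a_j\big).
\end{equation}

\emph{Aggregation.} At depth $m$ put $G_t^\sigma=g_t^\sigma$. For $\sigma$ at depth $j-1$, put
\begin{equation}\label{eq:hedge}
G_t^\sigma=\sum_{e\in E_j}p_t^\sigma(e)\,G_t^{\sigma e},\qquad
p_t^\sigma(e)\propto\exp\Big(-\eta_j\sum_{i<t}\kappa_iG_i^{\sigma e}(Y_i)\Big),\qquad \eta_j=4^j\sqrt{\frac{L}{2NV}},
\end{equation}
where $p_t^\sigma$ is normalized to sum to one. The threshold is $G_t=G_t^\emptyset$.

The procedure uses $Y_t$ only through values and subgradients of $c(\cdot,Y_t)$. It does not need to know the metric on $\Yscr$.

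\section{Theoretical Analysis}\label{sec:theory}
We make one assumption on the cost and one on the weights.

\begin{assumption}\label{asp:cost}\normalfont
The set $\Zscr$ is compact and convex, with diameter at most one. The cost takes values in $[0,1]$. It is convex in $z$, with a measurable subgradient satisfying $\|\nabla c(z,y)\|\le1$, and it is $1$-Lipschitz in $y$.
\end{assumption}
Other finite constants reduce to these by rescaling. The cost need not be differentiable or strongly convex in $z$, and it need not be concave in $y$.

\begin{assumption}\label{asp:weights}\normalfont
The pairs $(\lambda_t,Y_t)$ are independent. For all $t\in[N]$ and $g\in\Gscr$,
\[
\E[\lambda_t^2]\le V,\qquad \big|\E[\lambda_tg(Y_t)]-\mu(g)\big|\le\delta .
\]
\end{assumption}
In other words, the \emph{expected} weighted measure is within distance $\delta$ of $\mu$. The realized weighted measure may be far from $\mu$, as it typically is in high dimension.

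\subsection{Regret of Signed Weights}
Under Assumption~\ref{asp:weights}, a weighted average estimates the cost of one fixed decision with mean absolute error at most $\delta+\sqrt{V/N}$. Our main result optimizes over all decisions with nearly the same error.

\begin{theorem}\label{thm:main}\normalfont
Under Assumptions~\ref{asp:cost} and~\ref{asp:weights}, the output of \eqref{eq:actor}--\eqref{eq:hedge} satisfies
\[
\E[F(\hat z)]-J^*\le2\delta+6\sqrt{\frac{V\log^3(2N+1)}{N}}.
\]
\end{theorem}

The argument must reconcile two classes of functions. The costs $c(z,\cdot)$ are Lipschitz, so they have small bias, but there are too many of them to learn. Their linearizations in $z$ can be learned in any dimension, but they are not Lipschitz in $y$. We work between the two. Let
\begin{equation}\label{eq:interval}
\ell_t=c(z_t,Y_t)+\ip{\xi_t}{z^*-z_t},\qquad I_t=[\,\ell_t,\ c(z^*,Y_t)\,].
\end{equation}
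The interval is nonempty by convexity. If the cost of a trial decision misses $I_t$ by more than $a_j$, one of the moves in \eqref{eq:trial} brings that decision closer to $z^*$. Some schedule therefore misses by that much at most $4^j$ times. Formula \eqref{eq:clip} joins these schedules into a Lipschitz function $g_t^*$ whose value at $Y_t$ is close to $I_t$ on average.

We then show that, on every sample path,
\[
\sum_t\lambda_t\max\{c(z_t,Y_t),G_t(Y_t)\}\ \le\ \sum_t\lambda_t\min\{c(z^*,Y_t),g_t^*(Y_t)\}+\text{a small error}.
\]
Both sides involve only functions in $\Gscr$ that are determined before round $t$. Each side can thus be transferred to $\mu$ at a cost of $\delta$ per round. Under $\mu$, which is nonnegative, the maximum and the minimum can be dropped. Appendix~\ref{app:theory} gives the details.

For bounded weights, the left side also certifies the out-of-sample cost.

\begin{proposition}\label{prop:cert}\normalfont
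Suppose Assumptions~\ref{asp:cost} and~\ref{asp:weights} hold and $|\lambda_t|\le\sqrt V$ for all $t$. For $\alpha\in(0,1)$, let $\beta=\sqrt{2V\log(2/\alpha)/N}$ and
\[
\hat J=\frac1N\sum_{t=1}^N\lambda_t\max\{c(z_t,Y_t),G_t(Y_t)\}+\delta+\beta .
\]
With probability at least $1-\alpha$,
\[
F(\hat z)\le\hat J\le J^*+2\delta+2\beta+6\sqrt{VL^3/N}.
\]
\end{proposition}

\subsection{Minimax Rates}
We return to i.i.d.\ samples $(X_i,Y_i)$, $i\in[n]$, with $n\ge2$ and $X_i\sim P_X$. Let $\Fscr$ be a convex symmetric class of measurable functions with values in $[-1,1]$ that contains the constant $1$. Its modulus at $x$ is
\[
\omega(t)=\sup\{f(x):f\in\Fscr,\ \|f\|_{L^2(P_X)}\le t\}.
\]
By the theory of Donoho and Liu \cite{dl,donoho}, $\omega(n^{-1/2})$ is the order of the minimax error for estimating $f(x)$ in scalar regression over $\Fscr$ with known design law. The same quantity governs decisions.

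\begin{theorem}\label{thm:general}\normalfont
Let $\Fscr$ be as above, and let $P_X$ be known.

(a) For every problem satisfying Assumption~\ref{asp:cost}, there is a decision rule $\hat z_n$ such that, for every $\Fscr$-regular family,
\[
\E[F(\hat z_n)]-J^*\le6\log^{3/2}(2n+1)\;\omega(n^{-1/2}).
\]

(b) For $\Zscr=[0,1]$, $\Yscr=\{0,1\}$ and $c(z,y)=|z-y|$, every decision rule has expected regret at least $\omega(n^{-1/2})/25$ for some $\Fscr$-regular family.
\end{theorem}
Part (b) is the classical two-point bound. Together, the two parts say that no convex Lipschitz problem is harder than a one-product newsvendor, apart from the logarithm. The class $\Fscr$ may, for example, be the bounded part of a Sobolev ball, an additive model or a reproducing kernel ball.

For H\"older classes, local polynomial weights remove the need to know $P_X$.

\begin{theorem}\label{thm:holder}\normalfont
Let $s>0$ and $x\in[0,1]^{d_x}$, and let Assumption~\ref{asp:cost} hold. Suppose $X$ has an unknown density with values in $[p_0,1/p_0]$ on $[0,1]^{d_x}$. There is a decision rule such that, for every $\Hscr^s$-regular family,
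\[
\E[F(\hat z_n)]-J^*\le C\varepsilon_n,\qquad \varepsilon_n=\Big(\frac{\log^3n}{n}\Big)^{s/(2s+d_x)}.
\]
For each $\alpha\in[1/n,1)$ there is also a statistic $\hat J_n$ with
\[
\mathbb P\big(F(\hat z_n)\le\hat J_n\le J^*+C\varepsilon_n\big)\ge1-\alpha .
\]
For the problem in Theorem~\ref{thm:general}(b), every rule has worst-case expected regret at least $C'n^{-s/(2s+d_x)}$. The tuning of the rule and the constants depend only on $s,d_x,B,p_0$.
\end{theorem}

\begin{remark}\normalfont
Suppose each $\mu_{x'}$ is only within distance $\delta_0$ of the corresponding member of an $\Hscr^s$-regular family. The weights used for Theorem~\ref{thm:holder} are bounded, so their bias grows by at most $C\delta_0$. The same rule then has expected regret at most $C(\varepsilon_n+\delta_0)$, without knowing $\delta_0$.
\end{remark}

\section{Interpretation and Computation}\label{sec:comp}
\subsection{Robust Interpretation}
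Suppose the pairs are identically distributed. Define $\nu(g)=\E[\lambda_1g(Y_1)]$ and $\nu_+(g)=\E[\lambda_1^+g(Y_1)]$. For $G\in\Gscr$, applying Assumption~\ref{asp:weights} to $\max\{c(z,\cdot),G\}$ gives
\[
F(z)\le\delta+\nu(G)+\nu_+\big((c(z,\cdot)-G)^+\big)
=\delta+\max_{0\le\pi\le\nu_+}\big\{\pi(c(z,\cdot))+(\nu-\pi)(G)\big\}.
\]
The right side is a robust objective. An adversary chooses a trimming $\pi$ of the positively weighted measure. The threshold $G$ is a Lagrange multiplier that penalizes disagreement between $\pi$ and the signed measure $\nu$. For constant $G$ this is the CVaR formula of \cite{ru}, and trimmings were used for contextual DRO in \cite{epm}.

For fixed $G$ the objective is convex in $z$, and \eqref{eq:actor} is a stochastic subgradient step for it. The step weights $q_t$ are nonnegative. They depend on the outcomes, so the barrier of \cite{hong} for covariate-based weights does not apply.

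\subsection{Computational Tractability}
An \emph{oracle call} at $(i,z)$, with $z\in\Zscr$, returns $c(z,Y_i)$ and $\nabla c(z,Y_i)$. A \emph{black-box rule} sees all covariates and may randomize, but it accesses the outcomes only through adaptively chosen oracle calls. Our procedure is a black-box rule with $\exp(O(N\log N))$ calls. Smoothing the cost gives a cheaper rule with a weaker dependence on the bias.

\begin{proposition}\label{prop:poly}\normalfont
Suppose Assumptions~\ref{asp:cost} and~\ref{asp:weights} hold, with $V\ge1$ and $\delta$ known. A rule with $O(N^5)$ oracle calls has expected regret at most $3(\sqrt V\delta)^{1/3}+6\sqrt{V/N}$. In the setting of Theorem~\ref{thm:holder}, it yields expected regret at most $Cn^{-s/(2s+3d_x)}$.
\end{proposition}

In general, some loss of rate is unavoidable.

\begin{theorem}\label{thm:oracle}\normalfont
Let $s>2$, and let $x$ and the covariate law be as in Theorem~\ref{thm:holder}. For all $n\ge2$ and $Q\ge1$ there is a problem satisfying Assumption~\ref{asp:cost}, with Euclidean outcomes and $d_z\le Cn^{(s-2)/(d_x+4)}\log(Q+2)$, with the following property. Every black-box rule with at most $Q$ calls has, for some $\Hscr^s$-regular family,
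\[
\E[F(\hat z_n)]-J^*\ge\frac{C'\,n^{-(s+2)/(2d_x+8)}}{\sqrt{\log(Q+2)}} .
\]
The constants depend only on $s,d_x,B,p_0$.
\end{theorem}
For $s>2$, the inequality $\frac{s+2}{2d_x+8}<\frac{s}{2s+d_x}$ holds exactly when $d_x>2s$. In that range, the rate of Theorem~\ref{thm:holder} requires $Q\ge\exp(n^{\Omega(1)})$. In particular, no choice of signed weights, smoothing or step sizes lets a gradient method attain it in polynomially many steps. The proof hides a direction from the oracle, a standard device \cite{ny,rl}. The additional task is to hide it while keeping the conditional law smooth.

\section{Applications}
We check Assumption~\ref{asp:cost} for the two problems studied in \cite{wcw}. We report no experiments.

\paragraph{Newsvendor Problem}
Let orders and demands for $d_z$ products lie in $[0,1]^{d_z}$, with any closed convex constraints on the orders. For unit costs $c_b,c_h\in[0,1]$, take
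\[
c(z,y)=\frac1{d_z}\sum_k\big[c_b(y_k-z_k)^++c_h(z_k-y_k)^+\big].
\]
Assumption~\ref{asp:cost} holds after dividing $z$ and $y$ by $\sqrt{d_z}$. If the demand law is regular in this metric, the regret per product is bounded independently of the number of products.

\paragraph{Portfolio Allocation}
Let $z$ lie in the simplex, with $|v|\le1$ and returns satisfying $\|y\|\le1$. The mean--CVaR cost of the decision $(z,v)$ is $v+\eta^{-1}(-y^\top z-v)^+-\gamma y^\top z$. It satisfies Assumption~\ref{asp:cost} after an affine rescaling that depends only on $\eta$ and $\gamma$.

\section{Conclusion and Future Research}
Under Wasserstein regularity, convex Lipschitz decisions can be learned at the rate of scalar regression, up to logarithms and in any dimension. Negative weights are therefore no statistical obstacle. They can be a computational one.

We do not know whether the logarithm in Theorem~\ref{thm:main} is necessary, or whether Theorem~\ref{thm:general}(a) holds for an unknown covariate law. The best rate with polynomially many oracle calls also remains open. For $d_x\le2s$, our results do not exclude that it equals the minimax rate.

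\appendix
\section{Proofs for Section~\ref{sec:theory}}\label{app:theory}
\subsection{Proof of Theorem~\ref{thm:main}.}
Put $S=(\sum_t\lambda_t^2)^{1/2}$, so that $\E[S^2]\le NV$. Note that $0\le q_t\le\lambda_t^+$ and $|\kappa_t|\le|\lambda_t|$.

All the functions $g_t^\sigma$ and $G_t^\sigma$ belong to $\Gscr$. Indeed, $g_t^{\sigma e}$ is the pointwise median of $g_t^\sigma-a_j$, $c(v^e_{t,j},\cdot)$ and $g_t^\sigma+a_j$, so it is $1$-Lipschitz by induction. It lies between $g_t^\sigma$ and $c(v^e_{t,j},\cdot)$, so it takes values in $[0,1]$. The functions $G_t^\sigma$ are convex combinations of such functions.

For each $j\in[m]$ we define a comparison schedule $e_j^*$, one round at a time. Let $v_{t,j}$ be the point that \eqref{eq:trial} produces from the entries chosen before round $t$. Set
\[
e_j^*(t)=\begin{cases}
1,&\text{if }\ip{\xi_t}{z^*-v_{t,j}}>a_j,\\
2,&\text{if the first case fails and }c(v_{t,j},Y_t)-c(z^*,Y_t)>a_j,\\
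0,&\text{otherwise.}
\end{cases}
\]
Let $g_t^*$ be the function obtained by applying \eqref{eq:clip} along $(e_1^*,\dots,e_m^*)$. The complete schedules depend on all the data. However, $g_t^*$ depends only on $v_{t,1},\dots,v_{t,m}$. Since $z^*$ is deterministic, \emph{the function $g_t^*$ is determined by the first $t-1$ pairs}. So are $z_t$ and $G_t$.

\begin{lemma}\label{lem:sandwich}\normalfont
We have $e_j^*\in E_j$ for every $j$. Moreover, with $I_t$ as in \eqref{eq:interval} and distances taken on the real line,
\[
\sum_{t=1}^N|\lambda_t|\,\dist\big(g_t^*(Y_t),I_t\big)\le(1+2m)S .
\]
\end{lemma}
\textit{Proof of Lemma~\ref{lem:sandwich}.}
Suppose $e_j^*(t)\ne0$. Then $v_{t+1,j}=\Pi(v_{t,j}+a_jw)$ for a vector $w$ with $\|w\|\le1$ and $\ip{w}{z^*-v_{t,j}}>a_j$. For entry $1$ this is the definition. For entry $2$ it follows from the subgradient inequality, with $w=-\nabla c(v_{t,j},Y_t)$. Hence
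\[
\|v_{t+1,j}-z^*\|^2\le\|v_{t,j}-z^*\|^2-2a_j^2+a_j^2 .
\]
The initial squared distance is at most one, so there are at most $a_j^{-2}=4^j$ nonzero entries.

Now fix $t$, and let $I^j=[\ell_t-a_j,\ c(z^*,Y_t)+a_j]$. If $e_j^*(t)=0$, then $c(v_{t,j},Y_t)\in I^j$. The upper bound holds because the second case fails. The lower bound holds because the first case fails:
\[
c(v_{t,j},Y_t)\ge c(z_t,Y_t)+\ip{\xi_t}{v_{t,j}-z_t}=\ell_t-\ip{\xi_t}{z^*-v_{t,j}}\ge\ell_t-a_j .
\]
Let $b_j$ be the value at $Y_t$ of the trial threshold at node $(e_1^*,\dots,e_j^*)$, and let $\Delta_j=\dist(b_j,I^j)$. We have $\Delta_0=0$, because $b_0=0$, $a_0=1$ and $\ell_t\le c(z^*,Y_t)\in[0,1]$. The interval $I^{j-1}$ is $I^j$ enlarged by $a_j$ on each side, so
\[
\dist(b_{j-1},I^j)\le\Delta_{j-1}+a_j .
\]
By \eqref{eq:clip}, $b_j$ is obtained by moving $b_{j-1}$ toward $c(v_{t,j},Y_t)$, either by $a_j$ or until that value is reached. If $e_j^*(t)=0$, that value lies in $I^j$, and so $\Delta_j\le\Delta_{j-1}$. In every case $\Delta_j\le\Delta_{j-1}+2a_j$. Therefore
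\[
\dist\big(g_t^*(Y_t),I_t\big)\le a_m+\Delta_m\le a_m+2\sum_{j=1}^ma_j\I{e_j^*(t)\ne0}.
\]
Multiply by $|\lambda_t|$ and sum over $t$. By the Cauchy--Schwarz inequality, $a_m\sum_t|\lambda_t|\le a_m\sqrt N\,S\le S$ and $a_j\sum_t|\lambda_t|\I{e_j^*(t)\ne0}\le a_j2^jS=S$. $\hfill\square$

\begin{lemma}\label{lem:regret}\normalfont
Let $A=\sqrt{NV}+S^2/\sqrt{NV}$. On every sample path,
\[
\sum_tq_t\big(c(z_t,Y_t)-\ell_t\big)\le\frac A2,\qquad
\sum_t\kappa_t\big(G_t(Y_t)-g_t^*(Y_t)\big)\le m\sqrt{2L}\,A .
\]
\end{lemma}
\textit{Proof of Lemma~\ref{lem:regret}.}
Let $\eta=1/\sqrt{NV}$. Since $c(z_t,Y_t)-\ell_t=\ip{\xi_t}{z_t-z^*}$, the update \eqref{eq:actor} gives
\[
\|z_{t+1}-z^*\|^2\le\|z_t-z^*\|^2-2\eta q_t\big(c(z_t,Y_t)-\ell_t\big)+\eta^2\lambda_t^2 .
\]
Summing over $t$ proves the first bound.

For the second, fix a node $\sigma$ at depth $j-1$. The trial threshold of every leaf below $\sigma$ is within $\sum_{i\ge j}a_i\le2a_j$ of $g_t^\sigma$. The same holds for each $G_t^{\sigma e}$. Thus the numbers $\kappa_tG_t^{\sigma e}(Y_t)$, $e\in E_j$, lie in an interval of length $4a_j|\lambda_t|$. Let $\Phi_t=\sum_e\exp(-\eta_j\sum_{i<t}\kappa_iG_i^{\sigma e}(Y_i))$. Hoeffding's lemma gives
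\[
\log(\Phi_{t+1}/\Phi_t)\le-\eta_j\kappa_tG_t^\sigma(Y_t)+2\eta_j^2a_j^2\lambda_t^2 .
\]
A schedule is described by $4^j$ items, each either empty or a pair consisting of a time and a nonzero entry. Hence $\Phi_1=|E_j|\le(2N+1)^{4^j}$. Bounding $\Phi_{N+1}$ below by one of its terms, we get for every $e\in E_j$
\[
\sum_t\kappa_t\big(G_t^\sigma(Y_t)-G_t^{\sigma e}(Y_t)\big)\le\frac{4^jL}{\eta_j}+2\eta_j4^{-j}S^2=\sqrt{2L}\,A .
\]
This holds for all $\sigma$ and $e$ at once. Add the $m$ inequalities along $(e_1^*,\dots,e_m^*)$, which is a branch of the tree by Lemma~\ref{lem:sandwich}. $\hfill\square$

\medskip
Define $\overline g_t=\max\{c(z_t,\cdot),G_t\}$ and $\underline g_t=\min\{c(z^*,\cdot),g_t^*\}$.

\begin{lemma}\label{lem:path}\normalfont
Let $\Gamma=(\frac12+m\sqrt{2L})A+(1+2m)S$. On every sample path,
\[
\sum_t\lambda_t\overline g_t(Y_t)\le\sum_t\lambda_t\underline g_t(Y_t)+\Gamma .
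\]
\end{lemma}
\textit{Proof of Lemma~\ref{lem:path}.}
Evaluate all functions at $Y_t$, and write $c_t=c(z_t,Y_t)$ and $c_t^*=c(z^*,Y_t)$. By the definition of $q_t$,
\begin{equation}\label{eq:up}
\lambda_t\overline g_t=\lambda_tG_t+\lambda_t(c_t-G_t)^+\le\lambda_tG_t+q_t(c_t-G_t)=\kappa_tG_t+q_tc_t .
\end{equation}
On the other hand, $g_t^*=\underline g_t+(g_t^*-c_t^*)^+$, so
\begin{align}
\kappa_tg_t^*+q_t\ell_t&=\lambda_t\underline g_t+\lambda_t(g_t^*-c_t^*)^++q_t(\ell_t-g_t^*)\notag\\
&\le\lambda_t\underline g_t+|\lambda_t|\big[(g_t^*-c_t^*)^++(\ell_t-g_t^*)^+\big]
=\lambda_t\underline g_t+|\lambda_t|\dist(g_t^*,I_t).\label{eq:down}
\end{align}
Sum \eqref{eq:up} over $t$. Use Lemma~\ref{lem:regret} to replace $G_t$ by $g_t^*$ and $c_t$ by $\ell_t$. Then apply \eqref{eq:down} and Lemma~\ref{lem:sandwich}. $\hfill\square$

\medskip
We can now prove the theorem. Let $\E_t$ denote expectation given the first $t-1$ pairs. The functions $\overline g_t$ and $\underline g_t$ belong to $\Gscr$ and are determined by those pairs. By independence and Assumption~\ref{asp:weights},
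\begin{equation}\label{eq:transfer}
F(z_t)\le\mu(\overline g_t)\le\E_t[\lambda_t\overline g_t(Y_t)]+\delta,\qquad
\E_t[\lambda_t\underline g_t(Y_t)]\le\mu(\underline g_t)+\delta\le J^*+\delta .
\end{equation}
Convexity of $F$ and Lemma~\ref{lem:path} give $\E[F(\hat z)]-J^*\le2\delta+\E[\Gamma]/N$. For $N\ge2$ we have $m\le L$ and $L\ge\log5$. Since $\E[A]\le2\sqrt{NV}$ and $\E[S]\le\sqrt{NV}$,
\begin{equation}\label{eq:gamma}
\E[\Gamma]\le\big(2+2m+2m\sqrt{2L}\big)\sqrt{NV}\le6\sqrt{NVL^3}.
\end{equation}
This completes the proof. $\hfill\square$

\subsection{Proof of Proposition~\ref{prop:cert}.}
Now $S^2\le NV$, so \eqref{eq:gamma} holds for $\Gamma$ itself. The variables $\lambda_t\overline g_t(Y_t)$ and $\lambda_t\underline g_t(Y_t)$ lie in $[-\sqrt V,\sqrt V]$. By \eqref{eq:transfer} and the Azuma--Hoeffding inequality, each of the bounds
\[
F(\hat z)\le\frac1N\sum_t\lambda_t\overline g_t(Y_t)+\delta+\beta,\qquad
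\frac1N\sum_t\lambda_t\underline g_t(Y_t)\le J^*+\delta+\beta
\]
fails with probability at most $\exp(-N\beta^2/(2V))=\alpha/2$. Lemma~\ref{lem:path} connects the two bounds. $\hfill\square$

\subsection{Proof of Theorem~\ref{thm:general}.}
(a) We obtain weights from the modulus by the duality of \cite{dl,donoho}. Fix $t>0$. For $h\in L^2(P_X)$, let
\[
\Omega(h)=\sup\{f(x):f\in\Fscr,\ \|f-h\|_{L^2}\le t\},
\]
with $\sup\emptyset=-\infty$. This function is concave and takes values in $[0,1]$ on the ball $\|h\|_{L^2}\le t$. It is therefore continuous at $0$ and has a supergradient $W\in L^2(P_X)$ there. For $f\in\Fscr$ and $\|k\|_{L^2}\le t$,
\[
f(x)\le\Omega(f+k)\le\omega(t)+\ip{W}{f}+\ip{W}{k}.
\]
Minimize over $k$ and use the symmetry of $\Fscr$. This gives
\[
\delta+t\|W\|_{L^2}\le\omega(t),\qquad\text{where }\delta=\sup_{f\in\Fscr}|f(x)-\ip Wf| .
\]
For an $\Fscr$-regular family, the pairs $(W(X_i),Y_i)$ satisfy Assumption~\ref{asp:weights} with this $\delta$, $N=n$ and $V=\|W\|_{L^2}^2$. Choose $t=3L^{3/2}/\sqrt n$. Theorem~\ref{thm:main} bounds the expected regret by $2(\delta+t\sqrt V)\le2\omega(t)$. If $W=0$, then $\omega(t)\ge1$ because $1\in\Fscr$, and this bound holds for any decision. Finally, $\omega(Kt')\le K\omega(t')$ for $K\ge1$, since $\Fscr$ is convex and contains $0$.

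(b) Take $f\in\Fscr$ with $\|f\|_{L^2}\le n^{-1/2}$ and $f(x)\ge0$. Under $P_\pm$, let $Y$ given $X=x'$ be Bernoulli with mean $\frac12\pm\frac14f(x')$. For $g\in\Gscr$,
\[
\mu_{x'}(g)=\frac{g(0)+g(1)}2\pm\frac{g(1)-g(0)}4f(x').
\]
The absolute values of the two coefficients sum to at most one, so both families are $\Fscr$-regular. The Kullback--Leibler divergence between the two sample laws is at most $\frac43n\|f\|_{L^2}^2\le\frac43$. By Pinsker's inequality, their total variation distance is at most $\sqrt{2/3}$.

The regret of $z$ is $(1-z)f(x)/2$ under $P_+$ and $zf(x)/2$ under $P_-$. One of the two expected regrets is therefore at least $(1-\sqrt{2/3})f(x)/4$. This constant exceeds $1/25$, and $f(x)$ can be taken arbitrarily close to $\omega(n^{-1/2})$. $\hfill\square$

\subsection{Proof of Theorem~\ref{thm:holder}.}
For the upper bounds we may assume that $n$ is large. Otherwise take any decision, set $\hat J_n=1$, and enlarge $C$.

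Let $M$ be the dimension of the space of polynomials of degree at most $r$ in $d_x$ variables. Choose $M$ interior points of the unit cube at which interpolation by these polynomials is unique. By continuity, they have disjoint closed cubic neighborhoods $U_1,\dots,U_M$ in the unit cube with the following property. For every choice of one point in each $U_k$, interpolation is unique, and the Lagrange basis polynomials are bounded by a constant $\Lambda$ on the unit cube.

Let $h=(\log^3n/n)^{1/(2s+d_x)}$. Choose a cube of side $h$ in $[0,1]^{d_x}$ that contains $x$, and map $U_1,\dots,U_M$ into it by scaling and translation. Each image has probability at least $c_0h^{d_x}$, where $c_0>0$ depends only on $s,d_x,p_0$. Put $N=\lfloor c_0nh^{d_x}/2\rfloor$. By the Chernoff bound, all images contain at least $N$ covariates, except with probability $Me^{-N/4}\le1/(2n)$. On the exceptional event, output any decision and $\hat J_n=1$.

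Otherwise, use the covariates to form $N$ disjoint groups, each with one observation from every image. Let $X_{t,1},\dots,X_{t,M}$ be the covariates in group $t$. Let $w_{t,1},\dots,w_{t,M}$ be the values at $x$ of their Lagrange basis polynomials, so that $|w_{t,k}|\le\Lambda$. These weights reproduce the Taylor polynomial at $x$ of any $f\in\Hscr^s$. Hence
\[
\Big|\sum_kw_{t,k}f(X_{t,k})-f(x)\Big|\le Ch^s .
\]
In each group, independently pick $k$ uniformly from $[M]$. Keep the outcome of that observation, and give it the weight $\lambda_t=Mw_{t,k}$. Given all covariates, these pairs satisfy Assumption~\ref{asp:weights} with $\delta=Ch^s$ and $|\lambda_t|\le\sqrt V=M\Lambda$.

Both $h^s$ and $\sqrt{L^3/N}$ are at most $C\varepsilon_n$. The regret bound now follows from Theorem~\ref{thm:main}. The certificate follows from Proposition~\ref{prop:cert} at level $\alpha/2$, since $\log(4/\alpha)\le\log(4n)$.

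For the lower bound, fix a smooth function $\chi:\R^{d_x}\to[0,1]$ that equals $1$ on the unit ball and vanishes outside the ball of radius $2$. Let $h=n^{-1/(2s+d_x)}$. For a small constant $\gamma>0$, the function $f(x')=\gamma h^s\chi((x'-x)/h)$ belongs to $\Hscr^s$ and has $\|f\|_{L^2}\le n^{-1/2}$. Thus $\omega(n^{-1/2})\ge\gamma h^s$, and Theorem~\ref{thm:general}(b) applies. $\hfill\square$

\section{Proofs for Section~\ref{sec:comp}}
\subsection{Proof of Proposition~\ref{prop:poly}.}
Let $\theta=\max\{(\sqrt V\delta)^{1/3},N^{-1/2}\}$. We may assume $\theta\le1$, since the regret never exceeds one. Consider the Moreau envelope
\[
c_\theta(z,y)=\min_{v\in\Zscr}\Big\{c(v,y)+\frac{\|z-v\|^2}{2\theta}\Big\},
\]
and let $v(z,y)$ be the minimizer. The envelope is convex in $z$, with gradient $(z-v(z,y))/\theta$. On $\Zscr$ we have $c-\theta/2\le c_\theta\le c$ and $\|\nabla c_\theta\|\le1$. Adding the strong convexity inequalities for $y$ and $y'$ gives $\|v(z,y)-v(z,y')\|^2\le2\theta\dist(y,y')$.

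Fix $z\in\Zscr$. Put $\phi(y)=\ip{\nabla c_\theta(z,y)}{z-z^*}\in[-1,1]$ and $K=\sqrt V/\theta^2\ge1$. Then
\[
|\phi(y)-\phi(y')|\le\sqrt{2\dist(y,y')/\theta}\le K\dist(y,y')+\frac1{2\theta K}.
\]
Thus $\tilde\phi(y)=\inf_{y'}\{\phi(y')+K\dist(y,y')\}$ is within $1/(2\theta K)$ of $\phi$, and $\tilde\phi/K\in\Gscr$. It follows that
\[
\big|\E[\lambda_t\phi(Y_t)]-\mu(\phi)\big|\le K\delta+\frac{1+\sqrt V}{2\theta K}\le2\theta .
\]
By convexity, $\mu(\phi)\ge F(z)-J^*-\theta/2$.

The inner objective is $(1/\theta)$-strongly convex and $(2/\theta)$-Lipschitz on $\Zscr$. After $T$ projected subgradient steps, the averaged iterate has squared distance at most $4/\sqrt T$ from $v(z,y)$. With $T=16N^4$ we obtain $\nabla c_\theta(z_t,Y_t)$ within $N^{-1/2}$. Call this approximation $\zeta_t$, so that $\|\zeta_t\|\le2$.

Run $z_{t+1}=\Pi(z_t-\lambda_t\zeta_t/(2\sqrt{NV}))$ and output the average. As in Lemma~\ref{lem:regret}, $\E\sum_t\lambda_t\ip{\zeta_t}{z_t-z^*}\le2\sqrt{NV}$. Replacing $\zeta_t$ by the exact gradient adds at most $\sqrt{NV}$. The expected regret is therefore at most $\frac52\theta+3\sqrt{V/N}$, which proves the first claim. For the second, use the weights from the proof of Theorem~\ref{thm:holder} with $h=n^{-3/(2s+3d_x)}$. $\hfill\square$

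\subsection{Proof of Theorem~\ref{thm:oracle}.}
Set
\[
\rho=n^{-1/(d_x+4)},\qquad K=\sqrt{\log(8Q+8)},\qquad D=\lceil16K^2\rho^{2-s}\rceil,\qquad\tau=K/\sqrt D .
\]
Then $\tau\le1/4$ and $\tau/\sqrt D\le\rho^{s-2}$.

\textit{The problem.} Let $\Zscr$ be the ball of radius $1/2$ in $\R^D$. Outcomes are vectors $y=(v,u,a,e)\in\R^{2D+2}$ with $\|v\|\le1$, $\|u\|=1$, $a\in[0,1]$ and $|e|\le\tau a$. Define
\[
c(z,y)=\frac12+\frac12\Big[\ip vz+a\big(|\ip uz|-\tau\big)^++\frac e\tau\clip\big(\ip uz,\tau\big)\Big].
\]
As a function of $\ip uz$, the sum of the last two terms has successive slopes $-a$, $e/\tau$ and $a$. It is thus convex and $1$-Lipschitz. The bracket is $1$-Lipschitz in each of the four components of $y$, and its absolute value is at most one on $\Zscr$. Hence Assumption~\ref{asp:cost} holds. We let $\nabla c$ be a measurable subgradient of this formula on $\R^D$.

\textit{The conditional laws.} Let $\chi$ be as in the proof of Theorem~\ref{thm:holder}, and let $\gamma\le1/(4d_x)$ be a small constant. Put
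\[
p(x')=\gamma\|x'-x\|^2,\qquad b=\gamma\rho^2,\qquad\chi_\rho(x')=\chi((x'-x)/\rho).
\]
Fix a unit vector $u$. For $\xi$ in the unit ball, write $\xi_\perp=\xi-\ip u\xi u$. Define a linear outcome and a kinked outcome by
\[
y_0(\xi)=(\xi,\,u,\,0,\,0),\qquad y_1(\xi)=\Big(\xi_\perp,\ u,\ \sqrt{1-\|\xi_\perp\|^2},\ \tau\ip u\xi\Big).
\]
On the open slab $|\ip uz|<\tau$, both have the same cost $\frac12+\frac12\ip\xi z$.

Given $X=x'$, set $Y=y_k(\xi)$. Here $(k,\xi)$ has the following density with respect to counting measure on $\{0,1\}$ times the uniform law on the unit ball:
\[
k=0:\quad 1-p(x')-b\sgn\ip u\xi,\qquad\qquad k=1:\quad p(x')+b\big(1-\chi_\rho(x')\big)\sgn\ip u\xi .
\]
The first expression is at least $1/2$. The second is nonnegative, because $\chi_\rho(x')<1$ implies $p(x')\ge b$. The total mass is one.

\textit{Regularity.} Let $\E_0$ denote expectation for uniform $\xi$, and let $m_1=\E_0|\ip u\xi|$. The second and fourth moments of $\ip u\xi$ are $1/(D+2)$ and $3/((D+2)(D+4))$. By H\"older's inequality, $(3D+6)^{-1/2}\le m_1\le D^{-1/2}$. For $g\in\Gscr$,
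\[
\mu_{x'}(g)=\text{const}+p(x')\,\E_0\big[g(y_1)-g(y_0)\big]-b\,\chi_\rho(x')\,\E_0\big[g(y_1)\sgn\ip u\xi\big].
\]
Reflecting $\xi$ across $u^\perp$ flips the sign and moves $y_1$ by $2\tau|\ip u\xi|$. The last expectation is thus at most $\tau m_1\le\rho^{s-2}$ in absolute value. Since $r\ge2$, the derivatives of $p$ of order $r$ are constant. The H\"older constant of $x'\mapsto\mu_{x'}(g)$ is therefore at most $Cb\rho^{-s}\rho^{s-2}=C\gamma$. For small $\gamma$, the family is $\Hscr^s$-regular.

\textit{Regret.} At $x'=x$ only linear outcomes occur, and the mean of $\xi$ is $-bm_1u$. Hence $F(z)=\frac12-\frac12bm_1\ip uz$. Any decision with $|\ip uz|<\tau$ has regret at least $bm_1/8$.

\textit{Hiding the direction.} Draw $u$ uniformly from the sphere. Consider a simulated run of the rule, in which each call $(i,z)$ is answered using the linear cost $\frac12+\frac12\ip{\xi_i}z$. Let $\mathcal A$ be the event that all query points and the output of this run lie in the slab $|\ip uz|<\tau$. On $\mathcal A$, the simulated and actual runs coincide, by induction on the calls.

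First suppose that the $\xi_i$ are uniform and independent of each other, of $u$ and of the covariates. Then the simulated run is independent of $u$. For a unit vector $w$ and $t\ge0$, the spherical cap bound \cite{ball} states that $\mathbb P(\ip uw\ge t)\le e^{-Dt^2/2}$. All points of the run have norm at most $1/2$, so $\mathcal A$ fails with probability at most $2(Q+1)e^{-2D\tau^2}\le1/4$.

In the actual model, the density of $\xi$ given $u$ and $X=x'$ is $1-b\chi_\rho(x')\sgn\ip u\xi$. For each $u$, the Kullback--Leibler divergence of the law of $(X_i,\xi_i)_{i\le n}$ from the uniform case is therefore at most
\[
nb^2\,\E[\chi_\rho(X)^2]\le C\gamma^2n\rho^{d_x+4}=C\gamma^2 .
\]
For small $\gamma$, the total variation distance is at most $1/4$. Hence $\mathcal A$ has probability at least $1/2$ in the actual model. Averaged over $u$, the expected regret is at least
\[
\frac{bm_1}{16}\ge\frac{\gamma\rho^2}{16\sqrt{3D+6}}\ge\frac{C'\rho^{1+s/2}}{\sqrt{\log(Q+2)}} .
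\]
Some $u$ attains at least this average, and $\rho^{1+s/2}=n^{-(s+2)/(2d_x+8)}$. $\hfill\square$

\end{document}
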